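# AN ITERATION LAW FOR STABILITY CONSTANTS IN EXTENDED FENCHEL DUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how far the stability constant of a sum of $r$ convex functions on $R^n$, that is, the size of its smallest Fenchel multiplier, is controlled by the constants of its partial sums. The functions are closed, bounded below, and finite at a common point. Say that a partial sum has modulus $\phi$ if its constant is at most $\phi(\|\gamma\|)$ under every linear perturbation $\gamma$ that leaves it bounded below. For every continuous nondecreasing $\phi$ with $\phi(s)\ge 32rs$, we construct piecewise linear functions whose proper partial sums all have modulus $\phi$, while the constant of the full sum is at least the $n$-th iterate of $\phi/(16r)$ at zero. Conversely, if the partial sums of at most $2n+2$ terms have modulus $\phi$, then the $n$-th iterate of $K\phi$ at zero is an upper bound, with $K$ polynomial in $n$ and $r$. Thus for $\phi(s)=L(1+s)$ and fixed $n$ and $r>2n+2$, the worst constant has exact order $L^n$ as $L\to\infty$.

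## Introduction

Magnanti [13] treats the problem of minimizing $f_1(x)+\dots+f_r(x)$ by giving each function its own copy of $x$ and dualizing the equations that tie the copies together. He obtains two criteria for the resulting Fenchel dual to attain the primal value:

(1) a necessary and sufficient one, stability: relaxing the equations by $\theta$ lowers the value by at most $\theta M$, for some finite $M$;

(2) a sufficient one: the relative interiors of the domains intersect.

His argument for (2) is written out for two functions and extended to $r$ functions by working through the subfamilies. Neither criterion says how large $M$ is. Our purpose is to determine how much a passage from subfamilies to the whole family can say about $M$.

Later work has sharpened the existence theory. For closed functions, multipliers exist under all linear perturbations with finite value exactly when the epigraphs of the conjugates have a closed sum. See Burachik and Jeyakumar [6], Boţ and Wanka [5], and, for $r$ functions, Borwein, Burachik and Yao [3]. These results do not estimate the multipliers.

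Estimates are available when the $f_j$ are indicators of constraint sets, through Hoffman's bound [8] and the theory of linear regularity [2], [11]. In that case Helly's theorem reduces the problem to $n$ of the constraints [10], and any bound valid for these subfamilies holds unchanged for the whole family. We know of no corresponding estimate for general convex functions. We show that the bound may have to be composed with itself once for each dimension, and that this is the worst that can happen.

## Summary of Results

Section I defines the modulus of a family, reviews the case of constraint sets, and introduces a smoothing device.

Section II gives the lower bound, Theorem 1. The example is piecewise linear, and all but one of its functions are identical. Already for three functions, it gives a constant of at least $2^n$ although every proper subfamily has modulus $96(1+s)$.

Section III gives the matching upper bound, Theorem 2, which allows the summands to be weighted. Three consequences follow: the exact orders for linear and power moduli; the fact that doubling one of two summands can cause the same $n$-fold iteration; and the sharp exponent $n-1$ for inheritance of the strong growth condition of stochastic gradient methods. For linear moduli we also show that subfamilies of $n+1$ members give some polynomial bound, while subfamilies of $n$ members give none.

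Section IV discusses related ideas and what remains open.

## I. Preliminaries

### A. Problem statement and notation

Throughout, $f_1,\dots,f_r:R^n\to R\cup\{+\infty\}$ are closed convex functions, each bounded below, and all finite at some common point. Dual vectors are rows and are written with Greek letters. Superscripts distinguish vectors, and $\|\cdot\|$ is the Euclidean norm. The conjugate of $f_j$ is $F_j(\pi)=\sup_x[\pi x-f_j(x)]$. Since $f_j$ is bounded below, $F_j(0)<+\infty$.

For a nonempty $S\subseteq\{1,\dots,r\}$, a row vector $\gamma$ and $\theta\ge0$, let

$$v_S(\gamma,\theta)=\inf\Big\{\sum_{j\in S}f_j(x^j)-\gamma\bar x\ :\ \|x^j-\bar x\|\le\theta\ \text{ for } j\in S\Big\},$$

and put $v_S(\gamma)=v_S(\gamma,0)$. We call $\gamma$ *admissible* if $v_S(\gamma)>-\infty$, and write $\Gamma_S$ for the set of admissible vectors.

For $\gamma\in\Gamma_S$, the *stability constant* $M_S(\gamma)$ is the least $M\ge0$ such that

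$$v_S(\gamma)-v_S(\gamma,\theta)\le\theta M\qquad\text{for all }\theta\ge0,$$

or $+\infty$ if there is none. A *multiplier* is a tuple $(\pi^j)_{j\in S}$ with

$$\sum_{j\in S}\pi^j=\gamma,\qquad -\sum_{j\in S}F_j(\pi^j)=v_S(\gamma).$$

The subscript $S$ is dropped for the whole family. In [13] the signs of the $\pi^j$ are reversed and the equations are relaxed coordinatewise. The latter changes $M$ by a factor of at most $\sqrt n$.

Let $\phi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\phi(s)\ge s$. We say that $S$ *has modulus* $\phi$ if

$$M_S(\gamma)\le\phi(\|\gamma\|)\qquad\text{for all }\gamma\in\Gamma_S .$$

For $C>0$ and $t\ge0$, define

$$t_1=C\max\{t,\phi(0)\},\qquad t_{i+1}=C\phi(t_i),\qquad \Phi_C(t)=t_n. \tag{1}$$

Then $\Phi_C$ is continuous and nondecreasing, and $\Phi_C(0)$ is the $n$-th iterate of $C\phi$ at zero.

### B. Multipliers, and a case without loss

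Put $D_S(\gamma)=\inf\{\sum_S F_j(\pi^j):\sum_S\pi^j=\gamma\}$. By [14, Theorem 16.4], $-v_S$ is the closure of $D_S$. Hence $\Gamma_S$ and the domain of $D_S$ have the same relative interior, and $D_S=-v_S$ there.

The next lemma is standard. Part (i) is the quantitative form of the stability theorem [7], [13], [14]. A proof is in the appendix.

**Lemma 1:** (i) For $\gamma\in\Gamma_S$, $M_S(\gamma)$ is the minimum of $\sum_S\|\pi^j\|$ over all multipliers, and is $+\infty$ if there are none.

(ii) If $\Psi$ is continuous and $M_S(\gamma)\le\Psi(\|\gamma\|)$ on $\mathrm{ri}(\Gamma_S)$, then the same bound holds on $\Gamma_S$.

**Remark 1:** Let each $f_j$ be the indicator of a set $C_j$, and let $\gamma$ be admissible. For $\varepsilon>0$, the $C_j$ have no common point in $\{x:-\gamma x\le v(\gamma)-\varepsilon\}$. By Helly's theorem, the same is true of at most $n$ of them. As there are finitely many subfamilies, some $S$ with $|S|\le n$ has $v_S(\gamma)=v(\gamma)$. A multiplier for $S$, padded with zeros, is then a multiplier for the whole family. So for constraint sets, a modulus shared by the subfamilies of at most $n$ members is inherited unchanged. This is the classical argument [10].

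### C. Smoothing

For $\delta>0$, let $F_{j,\delta}=F_j+\delta\|\cdot\|^2$, and let $f_{j,\delta}$ be its conjugate, a Moreau envelope of $f_j$. This function is finite, differentiable and bounded below. Its gradient at $x$ is the unique minimizer of $F_{j,\delta}(\pi)-\pi x$.

**Lemma 2:** (i) Suppose that $S$ has modulus $\phi$ and $D_S(\gamma)<+\infty$. The minimizer $(\tau^j)$ of $\sum_S F_{j,\delta}(\tau^j)$ subject to $\sum_S\tau^j=\gamma$ satisfies $\|\tau^j\|\le\phi(\|\gamma\|)$ for all $j\in S$. In particular,

$$\max_{j\in S}\|\nabla f_{j,\delta}(x)\|\le\phi\Big(\Big\|\sum_{j\in S}\nabla f_{j,\delta}(x)\Big\|\Big)\qquad\text{for all }x.$$

(ii) Let $w_1,\dots,w_r>0$ and let $\Psi$ be continuous. Suppose that for all $\delta>0$ and all $x$,

$$\sum_j w_j\|\nabla f_{j,\delta}(x)\|\le\Psi\Big(\Big\|\sum_j w_j\nabla f_{j,\delta}(x)\Big\|\Big).$$

Then the family $w_1f_1,\dots,w_rf_r$ satisfies $M(\gamma)\le\Psi(\|\gamma\|)$ for all its admissible $\gamma$.

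**Proof:** (i) The minimizer exists and is unique by strong convexity. By weak duality, $\gamma$ is admissible. Take a multiplier with $\sum_S\|\pi^j\|\le\phi(\|\gamma\|)$. We have $\sum F_j(\pi^j)\le\sum F_j(\tau^j)$ and $\sum F_{j,\delta}(\tau^j)\le\sum F_{j,\delta}(\pi^j)$. Therefore $\sum\|\tau^j\|^2\le\sum\|\pi^j\|^2\le\phi(\|\gamma\|)^2$. The last assertion follows because the gradients at $x$ form the minimizer for their own sum.

(ii) The conjugate of $w_jf_j$ takes the value $w_jF_j(\alpha)$ at $w_j\alpha$. Let $\gamma$ lie in the relative interior of $\sum_j w_j\,\mathrm{dom}F_j$. This set is also the relative interior of the domain of the conjugate of $\sum_j w_jf_{j,\delta}$. By [14, Theorems 23.4 and 23.5], for each $\delta$ there is an $x$ such that the vectors $\alpha^j=\nabla f_{j,\delta}(x)$ satisfy $\sum w_j\alpha^j=\gamma$.

These vectors minimize $\sum w_jF_{j,\delta}(\alpha^j)$ under that constraint, and $\sum w_j\|\alpha^j\|\le\Psi(\|\gamma\|)$. By lower semicontinuity, a limit point as $\delta\to0$ minimizes $\sum w_jF_j(\alpha^j)$ under the same constraint. For this limit, $(w_j\alpha^j)$ is a multiplier obeying the bound. Apply Lemma 1 to the weighted family. ///

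## II. The Lower Bound

### A. Statement and construction

**Theorem 1:** Let $n\ge1$, $r\ge2$, $t\ge0$ and $c=1/(16r)$. Suppose that $\phi(s)\ge32rs$ for all $s$. There are finite piecewise linear convex functions $f_1$ and $f_2=\dots=f_r$ on $R^n$, each bounded below, such that

(i) every proper subfamily has modulus $\phi$;

(ii) $M(\gamma)\ge\Phi_c(t)$ for some admissible $\gamma$ with $\|\gamma\|\le t$.

The construction is a chain of thresholds. The first function prefers a large multiplier in coordinate $i$ only when its multiplier in coordinate $i-1$ is nearly at capacity. The other functions together can just absorb that capacity. If one of them is missing, a threshold is crossed only when $\gamma$ makes up the difference, and then $\phi(\|\gamma\|)$ pays for the next coordinate.

If $\max\{t,\phi(0)\}=0$, then $\Phi_c(t)=0$ and zero functions suffice. Otherwise let $t_1,\dots,t_n$ be given by (1) with $C=c$. Put $N=2r$ and $h_i=Nt_i$. Then

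$$h_1=\tfrac18\max\{t,\phi(0)\}>0,\qquad h_{i+1}=\tfrac18\phi(t_i)\ge2h_i. \tag{2}$$

For $0\le s\le1$, let $T(s)=\max\{0,\,1-N(1-s)\}$. This function is convex and $N$-Lipschitz, vanishes for $s\le1-1/N$, and has $T(1)=1$. Set $\xi_0=1$ if $\phi(0)\ge t$, and $\xi_0=0$ otherwise.

We specify the conjugates. For $\pi=(h_1\xi_1,\dots,h_n\xi_n)$ with $\xi\in[0,1]^n$, let

$$F_1(\pi)=\sum_{i=1}^n(4N)^{-i}\Big[\,2\max\{\xi_i,T(\xi_{i-1})\}-\xi_i\,\Big], \tag{3}$$

and let $F_1=+\infty$ elsewhere. For $j\ge2$, let $F_j$ be the indicator of the box

$$-h_i/(r-1)\le\pi_i\le0,\qquad i=1,\dots,n.$$

Each $F_j$ is polyhedral convex, with compact domain containing $0$. So its conjugate $f_j$ is finite, piecewise linear and bounded below. Each $D_S$ is closed, so the multipliers are exactly the minimizers in the definition of $D_S$.

### B. Verification

Let $1\in S$ and $\gamma\in\Gamma_S$, and put $a=(|S|-1)/(r-1)$. The members of $S$ other than the first can contribute any total in $\prod_i[-ah_i,0]$ at no cost. Finding a multiplier therefore amounts to minimizing (3) over the product of the nonempty intervals

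$$I_i=[0,1]\cap[\gamma_i/h_i,\ \gamma_i/h_i+a].$$

**Lemma 3:** The minimizer $\xi^*$ is unique. With $\xi_0^*=\xi_0$, its coordinate $\xi_i^*$ is the point of $I_i$ nearest to $T(\xi^*_{i-1})$.

**Proof:** Define $\xi^*$ by this rule. Take any $\xi\in\prod I_i$ and let $d_i=|\xi_i-\xi_i^*|$, with $d_0=0$. The $i$-th bracket in (3) equals $|\xi_i-T(\xi_{i-1})|+T(\xi_{i-1})$. Starting at $\xi^*$, changing $\xi_i^*$ to $\xi_i$ raises this bracket by exactly $d_i$. Then changing $\xi^*_{i-1}$ to $\xi_{i-1}$ lowers it by at most $2Nd_{i-1}$. So the value at $\xi$ exceeds the value at $\xi^*$ by at least

$$\sum_{i=1}^n(4N)^{-i}(d_i-2Nd_{i-1})\ \ge\ \tfrac12\sum_{i=1}^n(4N)^{-i}d_i .\qquad ///$$

**Proof of Theorem 1:** (ii) For the whole family, $a=1$. If $\xi_0=1$, take $\gamma=0$. Then every $I_i$ is $[0,1]$. If $\xi_0=0$, take $\gamma=(h_1,0,\dots,0)$, which has norm $t/8$. Then $I_1=\{1\}$ and the other intervals are $[0,1]$.

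In both cases Lemma 3 gives $\xi^*=(1,\dots,1)$. Every multiplier thus has $\pi^1=(h_1,\dots,h_n)$, and $M(\gamma)\ge h_n\ge\Phi_c(t)$.

(i) Let $S$ be proper and $\gamma\in\Gamma_S$. If $1\notin S$, the vectors $\pi^j=\gamma/|S|$ form a multiplier, so $M_S(\gamma)\le\|\gamma\|$.

If $1\in S$, then $a\le1-1/(r-1)\le1-2/N$. Let $\pi^1_i=h_i\xi_i^*$ and $\eta=\pi^1-\gamma$, so that $0\le\eta_i\le ah_i$. Dividing $-\eta$ equally among the other members of $S$ gives a multiplier. (If there are no others, $\eta=0$.) Hence

$$M_S(\gamma)\le\|\pi^1\|+\|\eta\|\le\|\gamma\|+2\|\eta\|.$$

Call $i$ *active* if $T(\xi^*_{i-1})>0$. If $i$ is not active, $\xi_i^*$ is the left endpoint of $I_i$, and $\eta_i=\max\{0,-\gamma_i\}\le|\gamma_i|$.

If $i$ is active, we claim that $h_i\le\phi(\|\gamma\|)/8$. For $i=1$, activity means $\xi_0=1$, so $h_1=\phi(0)/8$. For $i>1$,

$$1-\frac1N<\xi^*_{i-1}\le\frac{\gamma_{i-1}}{h_{i-1}}+1-\frac2N .$$

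Thus $\gamma_{i-1}>t_{i-1}$, and the claim follows from (2).

Since the $h_i$ at least double at each step, the active ones sum to at most $\phi(\|\gamma\|)/4$. Consequently $\|\eta\|\le\|\gamma\|+\phi(\|\gamma\|)/4$, and

$$M_S(\gamma)\le3\|\gamma\|+\tfrac12\phi(\|\gamma\|)\le\phi(\|\gamma\|).\qquad ///$$

## III. The Upper Bound

### A. One iteration for each dimension

We use the quantitative Steinitz theorem of Bárány, Katchalski and Pach [1], with the constant of Ivanov and Naszódi [9, Theorem 1].

**FACT:** If the convex hull of $Q\subseteq R^d$ contains the unit ball, then the convex hull of some set of at most $2d$ points of $Q$ contains the concentric ball of radius $1/(6d^2)$.

By an affine change of variables, the same statement holds for ellipsoids.

Call closed convex functions $G_1,\dots,G_r:R^n\to[0,+\infty]$ a *system of order $k$* if they have the following properties.

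(S1) Each $G_j$ is finite at $0$ and vanishes at exactly one point $\alpha^j$.

(S2) Whenever $1\le|S|\le k$ and the vectors $\sigma^j\in\mathrm{dom}\,G_j$, $j\in S$, have sum $\gamma$, there are vectors $\tau^j$ with sum $\gamma$ such that $\|\tau^j\|\le\phi(\|\gamma\|)$ and $\sum_SG_j(\tau^j)\le\sum_SG_j(\sigma^j)$.

**Remark 2:** Suppose that every subfamily of at most $k$ of the $f_j$ has modulus $\phi$. Then for any $\delta>0$ and any $x$, the functions

$$G_j(\pi)=F_{j,\delta}(\pi)-\pi x+f_{j,\delta}(x)$$

form a system of order $k$, with $\alpha^j=\nabla f_{j,\delta}(x)$. Property (S2) follows from Lemma 2(i), since the linear terms depend only on the sum.

**Lemma 4:** Let $w_1,\dots,w_r\ge1$, $A=\sum w_j$ and $K=2000A^3(n+1)^5$. Every system of order $2n+2$ satisfies

$$\sum_jw_j\|\alpha^j\|\le\Phi_K\Big(\Big\|\sum_jw_j\alpha^j\Big\|\Big).$$

**Proof:** For a tuple $\pi=(\pi^1,\dots,\pi^r)$, write $G(\pi)=\sum w_jG_j(\pi^j)$ and $s(\pi)=\sum w_j\pi^j$. By continuity, it suffices to prove the bound $\Phi_K(t)$ for every $t>\|s(\alpha)\|$. Put

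$$R_0=0,\qquad R_1=\max\{t,\phi(0)\},\qquad R_{i+1}=\phi(KR_i)\ \ (i\ge1),\qquad H_i=480A(n+1)^3R_i .$$

These sequences increase, and $KR_n=\Phi_K(t)$.

*Step 1: the induction.* For $m=0,\dots,n$, we construct orthonormal vectors $u^1,\dots,u^m$ and a finite number $b_m\ge0$. They define the sets

$$\Pi_m=\{\pi:s(\pi)u^i\ge-AH_i\text{ for }1\le i\le m\},\qquad E_m=\{\pi\in\Pi_m:G(\pi)\le b_m\},$$

which are required to have two properties:

(a) $\pi^ju^i\le H_i$ for all $\pi\in E_m$, all $j$ and all $i\le m$;

(b) $E_m$ contains a tuple with $\|\pi^j\|\le R_m$ for all $j$.

Note that $\alpha\in E_m$. Also, (a) and the inequalities defining $\Pi_m$ give $w_j\pi^ju^i\ge-AH_i-(A-w_j)H_i$. Since $w_j\ge1$,

$$-(2A-1)H_i\le\pi^ju^i\le H_i\qquad(\pi\in E_m,\ i\le m). \tag{4}$$

For $m=n$, this yields $\sum w_j\|\alpha^j\|\le2A^2\sqrt n\,H_n\le KR_n$, which proves the lemma.

For $m=0$, take $b_0=G(0)$. Now suppose that stage $m<n$ has been reached, and write $R=R_{m+1}$ and $H=H_{m+1}$. Let $\beta$ solve

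$$b=\min\{G(\pi):\pi\in\Pi_m,\ \|\pi^j\|\le R\text{ for all }j\}. \tag{5}$$

The minimum is attained by compactness, and $b\le b_m$ by (b). So the set $E=\{\pi\in\Pi_m:G(\pi)\le b\}$ lies in $E_m$ and contains $\alpha$ and $\beta$.

*Claim:* Some unit vector $u$ orthogonal to $u^1,\dots,u^m$ satisfies $\pi^ju\le H$ for all $\pi\in E$ and all $j$.

Given the claim, set $u^{m+1}=u$ and $b_{m+1}=b$. Then $E_{m+1}\subseteq E$, which gives (a). Since $s(\beta)u\ge-AR$, we have $\beta\in E_{m+1}$, which gives (b).

If $b=0$, then $E=\{\alpha\}=\{\beta\}$ and the claim is immediate. So suppose that $b>0$ and that the claim is false.

*Step 2: prices for problem (5).* The tuple $0$ has finite cost, lies in the balls, and satisfies the inequalities of $\Pi_m$ strictly. By Slater's theorem [14, Theorem 28.2], there are $\lambda_1,\dots,\lambda_m\ge0$ with $\lambda_i(s(\beta)u^i+AH_i)=0$ such that $\beta$ minimizes $G(\pi)-s(\pi)x$ over the product of the balls, where $x=\sum\lambda_iu^i$. This minimization separates over $j$. Hence the convex functions

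$$g_j(\zeta)=G_j(\zeta)-G_j(\beta^j)-(\zeta-\beta^j)x$$

satisfy

$$g_j(\beta^j)=0,\qquad g_j(\zeta)\ge0\ \text{ whenever }\|\zeta\|\le R. \tag{6}$$

Let $\Delta=b+\frac A2\sum\lambda_iH_i$, which is positive. By complementary slackness and $t\le AH_i/2$,

$$\sum_jw_jg_j(\alpha^j)=-b-\sum_i\lambda_i\big(s(\alpha)u^i+AH_i\big)\le-\Delta. \tag{7}$$

For $\pi\in E$ we have $G_j(\pi^j)\le b$, and (4) gives $(\beta^j-\pi^j)u^i\le2AH_i$. Therefore

$$g_j(\pi^j)\le b+2A\sum_i\lambda_iH_i\le4\Delta. \tag{8}$$

*Step 3: selection of a small subfamily.* Let $V$ be the space of row vectors orthogonal to $u^1,\dots,u^m$, and let $P$ be the orthogonal projection onto $V$. Consider the set

$$Q=\big\{\big(P(\pi^j-\beta^j),\,y\big):\ \pi\in E,\ 1\le j\le r,\ y\ge g_j(\pi^j)\big\},$$

which lies in a space of dimension $n-m+1\le n+1$.

Since the claim fails, the set of first components of $Q$ has support function greater than $H-R$ in every unit direction of $V$. As $H-R>H/2$, its convex hull contains the ball of radius $H/2$ in $V$. By (8), $\mathrm{conv}\,Q$ contains $(\eta,4\Delta)$ for all $\eta\in V$ with $\|\eta\|\le H/2$.

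Next average the points arising from $\pi=\alpha$, with weights $w_j/A$. By (7), $\mathrm{conv}\,Q$ contains $(\eta^0,-\Delta/A)$, where $\eta^0=P(s(\alpha)-s(\beta))/A$ has norm at most $2R$.

Combine the former points, with weight $1/(10A)$, and the latter point, with the remaining weight. The last coordinate is then at most $0.4\Delta/A-0.9\Delta/A=-\Delta/(2A)$. The first components cover the ball about $0$ of radius

$$\frac H{20A}-2R\ \ge\ \frac{H}{40A}=12(n+1)^3R.$$

The last coordinate can always be increased. Thus $\mathrm{conv}\,Q$ contains the ellipsoid centered at $(0,-\Delta/(4A))$ with semiaxes $12(n+1)^3R$ along $V$ and $\Delta/(4A)$ in the last coordinate.

By the FACT, there are at most $2n+2$ points of $Q$ whose convex hull contains

$$\big(\eta,-\Delta/(4A)\big)\qquad\text{for all }\eta\in V\text{ with }\|\eta\|\le(2n+2)R. \tag{9}$$

Write these points as $(P(\zeta^l-\beta^{j(l)}),y_l)$. Here $\zeta^l$ is member $j(l)$ of a tuple in $E$, and $y_l\ge g_{j(l)}(\zeta^l)$. Let $S$ be the set of indices $j(l)$, so that $|S|\le2n+2$.

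*Step 4: the contradiction.* Apply (9) with $\eta=-P(\sum_S\beta^j)$, and let $p_l$ be the coefficients of the resulting convex combination. For $j\in S$, set

$$\sigma^j=\beta^j+\sum_{l:\,j(l)=j}p_l(\zeta^l-\beta^j).$$

This is a convex combination of $\beta^j$ and the corresponding $\zeta^l$. By convexity and $g_j(\beta^j)=0$,

$$\sum_{j\in S}g_j(\sigma^j)\le\sum_lp_ly_l=-\Delta/(4A)<0 .$$

The sum $\gamma=\sum_S\sigma^j$ has $P(\gamma)=0$, by the choice of $\eta$. Each $\sigma^j$ obeys the bounds in (4), so

$$\|\gamma\|\le(2n+2)\,2A\sqrt n\,H_m\le KR_m .$$

(For $m=0$, this says $\gamma=0$.) Hence $\phi(\|\gamma\|)\le R$.

By (S2), there are $\tau^j$ with the same sum $\gamma$, with $\|\tau^j\|\le R$, and with $\sum_SG_j(\tau^j)\le\sum_SG_j(\sigma^j)$. Because the sums agree, $\sum_Sg_j(\tau^j)\le\sum_Sg_j(\sigma^j)<0$. This contradicts (6) and proves the claim. ///

**Theorem 2:** Let $f_1,\dots,f_r$ be closed, convex, bounded below and finite at a common point. Suppose that every subfamily of at most $2n+2$ members has modulus $\phi$. Then for any weights $w_j\ge1$, the family $w_1f_1,\dots,w_rf_r$ has modulus $\Phi_K$, where $K=2000(\sum w_j)^3(n+1)^5$.

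**Proof:** Remark 2 and Lemma 4 verify the hypothesis of Lemma 2(ii) with $\Psi=\Phi_K$. ///

**Remark 3:** Boundedness below cannot be dropped. Let $f_j(x)=hx_1$ for $j<r$ and $f_r(x)=-(r-1)hx_1$, with $h>0$. Each proper subfamily has a single admissible $\gamma$, of norm at least $h$, and so has modulus $2rs$. Yet $M(0)=2(r-1)h$ is arbitrarily large.

### B. Consequences

In this subsection, $c=1/(16r)$ and $K=2000r^3(n+1)^5$.

**Corollary 2.1:** Let $2n+2\le k<r$ and $\phi(s)\ge32rs$. Consider all families as in section I.A whose subfamilies of at most $k$ members have modulus $\phi$. Let $W(t)$ be the supremum of $M(\gamma)$ over these families and their admissible $\gamma$ with $\|\gamma\|\le t$. Then

$$\Phi_c(t)\le W(t)\le\Phi_K(t).$$

In particular, for $L\ge32r$:

(i) if $\phi(s)=L(1+s)$, then $(cL)^n\le W(0)\le(2KL)^n$;

(ii) if $\phi(s)=Ls$, then $c^nL^{n-1}t\le W(t)\le K^nL^{n-1}t$;

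(iii) if $\phi(s)=L(1+s)^q$ with $q>1$, then $W(t)$ has exact order $t^{\,q^{n-1}}$ as $t\to\infty$.

**Proof:** Combine Theorems 1 and 2 and evaluate (1). ///

Thus, apart from the constants, information on all proper subfamilies gives no better bound than information on those of size at most $2n+2$. The next result shows the same iteration with only two functions.

**Corollary 2.2:** If the pair $f_1,f_2$ has modulus $\phi$, then the pair $f_1,2f_2$ has modulus $\Phi_C$ with $C=54000(n+1)^5$. If $\phi(s)\ge96s$, then for each $t$ there is a piecewise linear pair with modulus $\phi$ such that $f_1,2f_2$ has $M(\gamma)\ge\Phi_{1/48}(t)$ for some admissible $\gamma$ with $\|\gamma\|\le t$.

**Proof:** A single function has $M_S(\gamma)=\|\gamma\|$, so Theorem 2 applies with weights $1$ and $2$. For the second assertion, use the example of Theorem 1 with $r=3$. The conjugate of $2f_2$ is the indicator of $\prod_i[-h_i,0]$, so the pair $f_1,2f_2$ leads to the case $a=1$ of section II.B. ///

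For differentiable functions, say that $S$ has *growth constant* $L$ if

$$\max_{j\in S}\|\nabla f_j(x)\|\le L\Big\|\sum_{j\in S}\nabla f_j(x)\Big\|\qquad\text{for all }x.$$

Up to normalization, this is the strong growth condition used by Schmidt and Le Roux [15].

**Corollary 2.3:** Let the $f_j$ be differentiable, convex and bounded below on $R^n$. If every subfamily of at most $2n+2$ members has growth constant $L\ge1$, then the whole family has growth constant $K^n((2n+2)L)^{n-1}$.

The exponent $n-1$ is sharp. For $r\ge2$, $L\ge32r$ and $0<L'<c^nL^{n-1}/r$, there is such a family whose proper subfamilies all have growth constant $L$, while the whole family does not have growth constant $L'$.

**Proof:** When $\gamma=\sum_S\nabla f_j(x)$, a tuple with sum $\gamma$ is a multiplier exactly when $f_j(x)+F_j(\pi^j)=\pi^jx$ for each $j\in S$. So the gradients form the only multiplier. Every $\gamma\in\mathrm{ri}(\Gamma_S)$ has this form. By Lemma 1, the small subfamilies therefore have modulus $(2n+2)Ls$, and Theorem 2 gives the first assertion.

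For the second, smooth the example of Theorem 1 with $\phi(s)=Ls$ and $t=1$. By Lemma 2(i), the proper subfamilies of $(f_{j,\delta})$ have growth constant $L$. If the whole smoothed family had growth constant $L'$ for every $\delta$, Lemma 2(ii) would give $M(\gamma)\le rL'\|\gamma\|$. This contradicts Theorem 1(ii). ///

### C. Smaller subfamilies

Subfamilies of at most $n$ members give no bound at all. Let $\eta^1,\dots,\eta^{n+1}$ be the unit vertices of a regular simplex centered at $0$, and let $f_j(x)=h\max\{0,1+\eta^jx\}$ with $h>0$. In any multiplier, $\pi^j$ is a multiple of $\eta^j$. Any $n$ of the $\eta^j$ are independent, so the proper subfamilies have a linear modulus that does not depend on $h$. The full sum is minimized at $x=0$, where the gradients are $h\eta^j$. Hence $M(0)=(n+1)h$.

For linear moduli, one more member is enough for a polynomial bound.

**Theorem 3:** There are constants $C_n$ and $d_n$, depending only on $n$, with the following property. If $f_1,\dots,f_r$ are as in section I.A, and every subfamily of at most $n+1$ members has modulus $L(1+s)$ with $L\ge1$, then the whole family has modulus $C_n(rL)^{d_n}(1+s)$.

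**Proof:** By Remark 2 and Lemma 2(ii), it suffices to bound $\sum\|\alpha^j\|$ for a system of order $n+1$. Let $\gamma=\sum\alpha^j$, and number the vectors so that $h=\|\alpha^1\|$ is the largest norm.

The polytope

$$\Big\{y\ge0:\ \sum y_j=1,\ \sum y_j\alpha^j=\gamma/r\Big\}$$

contains $(1/r,\dots,1/r)$. So it has a vertex $y$ with $y_1\ge1/r$, and this vertex has at most $n+1$ nonzero coordinates. Put

$$B=(4000(n+1)^5L)^n,\qquad\varepsilon_0=1/r,\qquad\varepsilon_{l+1}=\varepsilon_l^{3n+1}/(2nB).$$

One of the $n+1$ disjoint intervals $[\varepsilon_{l+1},\varepsilon_l)$, $0\le l\le n$, contains no $y_j$. For that $l$, let $S=\{j:y_j\ge\varepsilon_l\}$ and $w_j=y_j/\varepsilon_l$. Then $1\in S$, the weights on $S$ are at least $1$ and total at most $1/\varepsilon_l$, and

$$\Big\|\sum_Sw_j\alpha^j\Big\|\le(\|\gamma\|+n\varepsilon_{l+1}h)/\varepsilon_l .$$

Since $|S|\le n+1$, the functions indexed by $S$ form a system of every order, and Lemma 4 applies to them. For the present $\phi$ and any $C\ge1$, we have $\Phi_C(t)\le(2CL)^n(1+t)$. Therefore

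$$h\le B\varepsilon_l^{-3n-1}\big(1+\|\gamma\|+n\varepsilon_{l+1}h\big)=\frac{1+\|\gamma\|}{2n\varepsilon_{l+1}}+\frac h2 .$$

It follows that $\sum\|\alpha^j\|\le r(1+\|\gamma\|)/\varepsilon_{n+1}$. Finally, $1/\varepsilon_{n+1}$ is a product of powers of $r$ and $2nB$, with exponents depending only on $n$. ///

## IV. Concluding Remarks

Magnanti [13] shows that the Fenchel and Lagrange duality theorems can each be derived from the other. Remark 1 and Theorem 1 show that adding constraints and adding summands nevertheless differ quantitatively. A modulus passes unchanged from small sets of constraints to all of them. For summands it may have to be iterated $n$ times, even when every problem involved is a linear program.

The proof of Theorem 5 in [13] proposes, for general $r$, a single basis adapted to the spans of all the partial intersections of the domains. Three distinct lines through the origin of the plane admit no such basis, although the theorem itself is true [14, Theorem 16.4]. Lemma 4 also builds a basis one step at a time, but adapts it to level sets of the dual objective.

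That procedure is reminiscent of facial reduction [4], and of the error bounds of Sturm [16] and Lourenço [12], where one residual function is composed for each reduction step. Those results concern conic systems without a strictly feasible point. Here the iteration occurs for functions that are finite everywhere. The smoothing in section I.C and the rapidly decreasing weights in (3) are standard devices.

Two questions remain open. We do not know the least subfamily size for which a bound of the form in Theorem 2 holds; it lies between $n+1$ and $2n+2$, and the degree in Theorem 3 is not claimed to be sharp. Also, our bounds determine the number of iterations, but not the best dependence of $c$ and $K$ on $n$ and $r$.

## APPENDIX

**Proof of Lemma 1:** (i) Let $(\pi^j)$ be a multiplier. Summing $f_j(x^j)\ge\pi^jx^j-F_j(\pi^j)$ over $S$ gives

$$\sum_Sf_j(x^j)-\gamma\bar x\ge v_S(\gamma)+\sum_S\pi^j(x^j-\bar x).$$

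Hence $M_S(\gamma)\le\sum_S\|\pi^j\|$.

Conversely, let $M=M_S(\gamma)$ be finite. The convex function $U(y)=\inf_x[\sum_Sf_j(x+y^j)-\gamma x]$ satisfies $U(y)-U(0)\ge-M\max_j\|y^j\|$. The right side is concave and continuous, and equality holds at $0$. By separation, there are $\pi^j$ with

$$U(y)-U(0)\ge\sum_S\pi^jy^j\ge-M\max_j\|y^j\|\qquad\text{for all }y.$$

The second inequality gives $\sum_S\|\pi^j\|\le M$. The first says that, for all $x$ and $x^j$,

$$\sum_S[f_j(x^j)-\pi^jx^j]+\Big(\sum_S\pi^j-\gamma\Big)x\ge v_S(\gamma).$$

Therefore $\sum_S\pi^j=\gamma$ and $-\sum_SF_j(\pi^j)\ge v_S(\gamma)$. Weak duality gives equality.

(ii) Let $\gamma\in\Gamma_S$, and let $\gamma^k\to\gamma$ along a segment from a point of $\mathrm{ri}(\Gamma_S)$. Since $-v_S$ is closed and convex, $v_S(\gamma^k)\to v_S(\gamma)$ [14, Corollary 7.5.1]. By (i), each $\gamma^k$ has a multiplier of total norm at most $\Psi(\|\gamma^k\|)$. By lower semicontinuity of the $F_j$ and weak duality, any limit point is a multiplier for $\gamma$. Its total norm is at most $\Psi(\|\gamma\|)$. ///
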